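# Estimator-free bursting transition in the search for rare self-exciting event sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal histogram of a linear self-exciting point process begins to show bursts at excitability $1-1/\sqrt2$. We prove that this number is also a threshold for all statistical procedures in the following problem. Among $n$ event records, about $n^\gamma$ are self-exciting and the rest are Poisson with the same mean rate. For kernels of bounded variation, rates much larger than $\log n$, and record lengths that diverge at most in proportion to $\log n$, we find the exact exponent $\gamma$ needed to detect self-excitation and the exact exponent needed to point to one self-exciting record. The two differ for some record lengths if and only if the excitability is below $1-1/\sqrt2$, whatever the kernel. The range of these lengths shrinks continuously to zero at the threshold if and only if a random walk built from the kernel is recurrent. The same threshold holds at a fixed rate when only coarse histograms are kept. For finite networks it becomes an eigenvalue condition.

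---

The Poisson process is the usual reference for a series of events without internal structure. The simplest departure from it lets each event raise the rate of later ones, so that it triggers $\alpha$ further events on average. This is the Hawkes process [1], a standard model for earthquakes [2], online activity [3] and neuronal spiking [4], and $\alpha$ is its excitability. The mean rate is finite for all $\alpha<1$, but the events look bursty well below that limit.

Onaga and Shinomoto [5] located the onset of bursting. They argued that the best bin size of a time histogram becomes finite when the Fano factor $(1-\alpha)^{-2}$ passes $2$, that is, at $\alpha_c=1-1/\sqrt2$, for any shape of the excitation kernel. A Bayesian rate estimator leads to the same condition [6], which suggested a universal limit on seeing rate fluctuations [7,8]. As they noted, however, this criticality comes from the observer. The correlation function is not singular at $\alpha_c$, and one long record reveals any $\alpha>0$ through the variance of its counts. Is there a statistical question, posed without reference to an estimator, whose answer changes at $\alpha_c$?

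Here we show that there is. Suppose that among $n$ records of length $T$, about $n^\gamma$ are self-exciting and the others are Poisson with the same mean rate. One may try to *detect* that self-exciting records are present, or to *locate* one of them. Let $\gamma_{\rm det}$ and $\gamma_{\rm loc}$ be the thresholds for these tasks, over all procedures with access to all event times. We determine both for every kernel of bounded variation, when the rate is much larger than $\log n$, $T\to\infty$ and $T/\log n\to c<\infty$ (Theorem 1). For $c=0$,

$$\gamma_{\rm det}=\min\{\tfrac12,(1-\alpha)^2\},\qquad \gamma_{\rm loc}=(1-\alpha)^2. \tag{1}$$

Between the thresholds lies an *invisible phase*, in which self-excitation is demonstrably present but cannot be attributed to any record. This phase exists exactly when $\alpha<\alpha_c$ and $c$ is below an explicit value $c_*$. We also find the order of the transition: $c_*$ vanishes continuously at $\alpha_c$ for short-tailed kernels, but not for sufficiently long-tailed ones (Theorem 2). At a fixed rate, Eq. (1) holds for observers who keep only coarse histograms (Theorem 3).

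Sparse detection problems go back to Ingster [9] and Donoho and Jin [10]. The closest precedent takes each record to be one normal variable of variance $1$ or $\sigma^2$. Its detection threshold $\min\{1/2,\sigma^{-2}\}$, with a kink at $\sigma^2=2$, is due to Cai, Jeng and Jin [11]; see also [12]. Cai and Wu [13] and Kotekal [14] reduce general sparse mixtures to large deviations of a likelihood ratio, and we follow that strategy. Our work lies in finding these large deviations for Hawkes event times, where the moments assumed finite in [14] can be infinite. Other results on recognizing self-excitation concern local alternatives in one record [15], network recovery [16], and the distinction from doubly stochastic Poisson processes [17].

The analysis also covers finite networks of agents. There the Fano factor is replaced by the largest eigenvalue of a normalized covariance matrix. This shows how far reconnecting agents can move the transition when links are reciprocal.

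We treat $N$ agents from the outset, since the proof is no longer than for one. Let $\nu_j$ be the counting measure of the events of agent $j$. The rates are

$$\lambda_i(t)=\Omega\rho_i+\sum_{j=1}^N\alpha_{ij}\int f_{ij}(t-v)\,\nu_j(dv). \tag{2}$$

Throughout, $\rho_i>0$, and the matrix $\boldsymbol\alpha$ is nonnegative and nonzero, with spectral radius $r<1$. Each $f_{ij}$ is a probability density of bounded variation that vanishes for $t\le0$. These data are fixed, and the process is stationary.

The factor $\Omega\ge1$ sets the overall rate. For example, replace agent $i$ by $\Omega$ individuals with base rate $\rho_i$ and couplings $\alpha_{ij}/\Omega$. Their pooled events follow Eq. (2), and the individual labels carry no further information.

The mean rates are $\Omega\ell_i$, where $\ell=C\rho$ and $C=(I-\boldsymbol\alpha)^{-1}$. With $\Lambda={\rm diag}(\ell)$, put

$$\Sigma=\Lambda^{-1/2}C\Lambda C^{\mathsf T}\Lambda^{-1/2},\qquad F=\text{largest eigenvalue of }\Sigma,\qquad s_*=\frac F{F-1}. \tag{3}$$

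Some diagonal entry of $\Sigma$ exceeds one, so $F>1$. For one agent, $F=(1-\alpha)^{-2}$.

A record consists of the events of all agents in $[0,T]$. Write $P_1$ for the Hawkes law and $P_0$ for the law of independent Poisson processes of rates $\Omega\ell_i$. We observe $n$ independent records. Each is *active*, with law $P_1$, with probability $\epsilon=n^{\gamma-1}$, where $0<\gamma<1$. Otherwise it has law $P_0$. Procedures may use all parameters of the model. The two thresholds have the following meaning as $n\to\infty$.

- For $\gamma>\gamma_{\rm det}$, some test of this mixture against $P_0^{\otimes n}$ has error probabilities whose sum tends to $0$. For $\gamma<\gamma_{\rm det}$, the sum tends to $1$ for every test.
- For $\gamma>\gamma_{\rm loc}$, some rule selects a record that is active with probability tending to $1$. For $\gamma<\gamma_{\rm loc}$, this probability tends to $0$ for every rule.

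Until stated otherwise we assume

$$b:=\log n,\qquad T\to\infty,\qquad T/b\to c\in[0,\infty),\qquad \Omega/b\to\infty. \tag{4}$$

Set $\eta=(b/\Omega)^{1/4}\to0$ and $\beta=\eta^2\Omega\gg b$. The letter $\kappa$ denotes a positive constant that is independent of $n$ and may change from line to line. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. A probability is *negligible* if it is smaller than every power of $n$.

Firstly, we estimate linear statistics of the events. Define

$$W_i(dt)=\frac{\nu_i(dt)-\Omega\ell_i\,dt}{\sqrt{\Omega\ell_i}},\qquad X_i=\frac{\lambda_i-\Omega\ell_i}{\sqrt{\Omega\ell_i}},\qquad \xi_i=\frac{X_i}{\sqrt{\Omega\ell_i}}.$$

Equation (2) becomes $X=k*W$, with $k_{ij}=\alpha_{ij}f_{ij}\sqrt{\ell_j/\ell_i}$. Let $K$ be convolution by $k$, and let $B=\int k=\Lambda^{-1/2}\boldsymbol\alpha\Lambda^{1/2}$. Then $\Sigma=(I-B)^{-1}(I-B^{\mathsf T})^{-1}$.

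For $\langle u,W\rangle=\sum_i\int u_i\,dW_i$, the spectral formula of Hawkes [1,18] reads ${\rm Var}\langle u,W\rangle=\|(I-K^*)^{-1}u\|^2$. Since $k\ge0$, the Fourier multiplier has its largest norm at frequency zero. Hence

$$\|u\|^2/\kappa\le{\rm Var}\langle u,W\rangle\le F\|u\|^2. \tag{5}$$

Let $\mathbf e$ be a unit eigenvector of $\Sigma$ for $F$. If $u(t)=\tau^{-1/2}\chi(t/\tau)\mathbf e$ with $\|\chi\|=1$, the variance tends to $F$ as $\tau\to\infty$, because the multiplier is continuous.

The process is a superposition of independent clusters [18,19]. Their first events, the immigrants, arrive at agent $j$ as a Poisson process of rate $\Omega\rho_j$. The law of a cluster $\mathcal C$ does not depend on $\Omega$. Its size $|\mathcal C|$ is the total progeny of a subcritical Poisson branching process, so it has an exponential moment.

A cluster started at time $t$ contributes $D_t=\sum_{(i,v)\in\mathcal C}u_i(t+v)/\sqrt{\Omega\ell_i}$, where $v$ is the delay from the immigrant. For bounded integrable $u$, Campbell's formula gives

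$$\log E_1e^{\langle u,W\rangle}=\sum_j\Omega\rho_j\int E^{(j)}[e^{D_t}-1-D_t]\,dt,$$

where $E^{(j)}$ refers to a cluster started at agent $j$. We have $|D_t|\le\kappa|\mathcal C|\,\|u\|_\infty/\sqrt\Omega$ and $\Omega\int D_t^2dt\le\kappa|\mathcal C|^2\|u\|^2$. Taylor expansion therefore gives

$$\log E_1e^{\langle u,W\rangle}=\tfrac12{\rm Var}\langle u,W\rangle+O\big(\Omega^{-1/2}\|u\|_\infty\|u\|^2\big) \tag{6}$$

whenever $\Omega^{-1/2}\|u\|_\infty$ is small. The same proof applies to the centered contribution of the clusters started in any given time set. It also applies under $P_0$, where the variance is $\|u\|^2$. Equations (5) and (6) do not use assumption (4).

We also need a martingale version. Suppose that on $[0,T]$ the events have predictable rates $\tilde\lambda_i=\Omega\ell_i(1+O(\eta))$, with a deterministic error bound. Put $M_i(dt)=(\nu_i(dt)-\tilde\lambda_i\,dt)/\sqrt{\Omega\ell_i}$ on $[0,T]$, and $M=0$ elsewhere. Let $u$ be deterministic on $[0,T]$, with $\|u\|_\infty\le\kappa\sqrt\beta$. Expanding the compensator in the exponential martingale of $\langle u,M\rangle$ gives

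$$\log E\big[e^{\langle u,M\rangle}\mid\text{events before }0\big]=\tfrac12(1+O(\eta))\|u\|^2. \tag{7}$$

These estimates control the rate uniformly in time. For $\mu=W$ under $P_1$, or $\mu=M$, and for fixed $a>0$, we claim that for large $n$

$$P\Big(\sup_{[0,T]}|k*\mu|>a\sqrt\beta\Big)\le e^{-\beta/\kappa}. \tag{8}$$

Take a grid of mesh $\delta$, and let $w(v)$ be the total variation of $k$ on $[v,v+\delta]$. Then $w$ is bounded and $\int w\le\kappa\delta$. As measures, $|\mu_j|\le\mu_j+\kappa\sqrt\Omega\,dt$. Between a grid point $t$ and the next, $k*\mu$ therefore changes by at most $\sum_jw*\mu_j(t)+\kappa\delta\sqrt\Omega$.

Choose $\delta$ to be a small multiple of $\eta$, so that the last term is below $a\sqrt\beta/2$. There remain $O(T/\eta)$ linear statistics, whose integrands have bounded $L^2$ and supremum norms. By (6) or (7) and Chernoff's inequality, each exceeds a given multiple of $\sqrt\beta$ with probability at most $2e^{-\beta/\kappa}$. Since $\log(T/\eta)=o(\beta)$, Eq. (8) follows.

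Secondly, we compute truncated moments of the likelihood ratio. Fix $1\le s<s_*$. From $\sqrt F=\|(I-B)^{-1}\|\ge(1-r)^{-1}$ we get $r\le1-F^{-1/2}<1/s_*$. Thus $sB$ has spectral radius below one, and

$$g_s=\sum_{m\ge1}s^{m-1}k^{*m},\qquad \hat g_s=(I-s\hat k)^{-1}\hat k,$$

is nonnegative, integrable and bounded. In the identity

$$(I-sB)(I-sB)^{\mathsf T}-s(s-1)BB^{\mathsf T}=s(I-B)(I-B)^{\mathsf T}-(s-1)I,$$

the right side is positive definite exactly when $s<s_*$. This is where the Fano factor enters. Conjugating by $(I-sB)^{-1}$ gives

$$s(s-1)\|\hat g_s(\omega)\|^2\le s(s-1)\|\hat g_s(0)\|^2<1. \tag{9}$$

We may therefore define

$$\Psi(s)=-\frac1{4\pi}\int_{-\infty}^{\infty}\log\det\big[I-s(s-1)\hat g_s(\omega)\hat g_s(\omega)^*\big]\,d\omega. \tag{10}$$

Because $\hat g_s\in L^2$ and $\partial_s\hat g_s=\hat g_s^2$, this function is continuously differentiable on $[1,s_*)$, with $\Psi(1)=0$ and $\Psi'(1)>0$.

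The rates depend on the unobserved events before time zero, and we handle this past in two ways. For impossibility results we reveal it. That is, we extend $P_0$ by attaching an independent past drawn from $P_1$, which can only help the observer. The likelihood ratio is then [18,20]

$$L=\exp\sum_i\Big[\int_0^T\log(1+\xi_i)\,d\nu_i-\Omega\ell_i\int_0^T\xi_i\,dt\Big].$$

Let $G$ be the event that $|\xi_i|\le\eta$ on $[0,T]$ for all $i$. By (8), $P_1(G^c)$ is negligible.

For constructions we ignore the past. We replace $X$ by $X^\circ=k*(1_{[0,T]}W)$ and define $\xi^\circ$, $L^\circ$ and $G^\circ$ accordingly. These depend only on the record. Moreover $L^\circ=dP^\circ/dP_0$, where $P^\circ$ has rates $\lambda_i^\circ=\Omega\ell_i(1+\xi_i^\circ)\ge\Omega\rho_i$.

The central estimates, for $1<s<s_*$, are

$$\log E_0[L^s;G]\le T\Psi(s)+o(b), \tag{11}$$

$$\log E_0[(L^\circ)^s;G^\circ]=T\Psi(s)+o(b). \tag{12}$$

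We prove them together and omit the superscript.

Let $\bar\xi_i$ be $\xi_i$ clipped to $[-\eta,\eta]$. Let $\tilde P$ have the same past as $P_0$, and rates $\Omega\ell_i(1+\bar\xi_i)^s$ on $[0,T]$. On $G$ we have the factorization familiar from Hellinger processes [20],

$$L^s=\frac{d\tilde P}{dP_0}\exp\sum_i\Omega\ell_i\int_0^T\big[(1+\xi_i)^s-1-s\xi_i\big]dt. \tag{13}$$

The exponent equals $\frac12s(s-1)(1+O(\eta))\|X\|^2$, with the norm taken on $[0,T]$.

Under $\tilde P$ we have $W=M+V\,dt$ on $[0,T]$, where $V_i=\sqrt{\Omega\ell_i}\,[(1+\bar\xi_i)^s-1]$. Always $|V_i|\le s(1+\kappa\eta)|X_i|$, and on $G$ we have $V_i=s(1+O(\eta))X_i$. Put $\mu=1_{t<0}W+M$ when the past is revealed, and $\mu=M$ when it is ignored. With $K_T$ the compression of $K$ to $[0,T]$,

$$X=k*\mu+K_TV. \tag{14}$$

The linearized solution is $Y=(I-sK_T)^{-1}(k*\mu)$, and $X-Y=(I-sK_T)^{-1}K_T(V-sX)$. These operators are bounded on $L^2$ and $L^\infty$, uniformly in $T$. Hence on $G$ we have $\|X\|=(1+O(\eta))\|Y\|$ and $\|Y\|_\infty\le\kappa\sqrt\beta$. By (13), it suffices to estimate

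$$\tilde E\big[e^{\theta\|Y\|^2/2};G\big]\quad\text{for deterministic }\theta\to s(s-1). \tag{15}$$

Let $\zeta$ be an independent $N$-dimensional white noise on $[0,T]$, so that $e^{\theta\|Y\|^2/2}=E_\zeta e^{\sqrt\theta\langle\zeta,Y\rangle}$. We have $\langle\zeta,Y\rangle=\langle u_\zeta,\mu\rangle$, where

$$u_\zeta=K^*\big[\zeta+s(I-sK_T^*)^{-1}K_T^*\zeta\big],$$

restricted to $[0,T]$ when the past is ignored. Since $k$ has bounded variation, integration by parts shows that $u_\zeta$ is integrable and that $\|u_\zeta\|_\infty\le\kappa\max_{t\le T}|\zeta[0,t]|$. This maximum is of order $\sqrt T$ in probability. For fixed $\zeta$ with $\|u_\zeta\|_\infty\le\kappa\sqrt\beta$, Eqs. (5)–(7) give

$$\log\tilde Ee^{\sqrt\theta\langle\zeta,Y\rangle}=\tfrac\theta2(1+O(\eta))\|\Xi^*\zeta\|^2,\qquad \Xi^*\zeta=(I-K^*)^{-1}1_{t<0}u_\zeta+1_{[0,T]}u_\zeta. \tag{16}$$

Here the two terms of $\Xi^*\zeta$ have disjoint supports.

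Expand the inverses in series. The kernel $\Xi(t,v)$ becomes a sum of integrals of products of $k$ along increasing chains of times from $v$ to $t$. Each intermediate time has weight $1$ if it is negative and weight $s$ otherwise. When the past is ignored, only $v\ge0$ occurs. In both cases $0\le\Xi(t,v)\le g_s(t-v)$ entrywise, with equality on the right for $t,v\in[0,T]$.

For $\Gamma=\Xi\Xi^*$ it follows that $\|\Gamma\|\le\|\hat g_s(0)\|^2$ and

$$\frac1T{\rm tr}\,\Gamma^m\le\frac1{2\pi}\int{\rm tr}(\hat g_s\hat g_s^*)^m\,d\omega.$$

The left side also converges to the right side. Indeed, the trace is an integral over closed chains of $2m$ times, and a chain of diameter $d$ fits in $[0,T]$ for a set of translations of measure $(T-d)_+$. By (9) and dominated convergence, we obtain a limit of the Kac–Szegő type [21]:

$$\log E_\zeta e^{\theta\|\Xi^*\zeta\|^2/2}=\sum_{m\ge1}\frac{\theta^m}{2m}{\rm tr}\,\Gamma^m=T\Psi(s)+o(T)\qquad\text{whenever }\theta\to s(s-1). \tag{17}$$

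For the upper bound, note that weighting by $e^{\sqrt\theta\langle\zeta,Y\rangle}$ shifts $\zeta$ by $\sqrt\theta\,Y$. On $G$, this changes $u_\zeta$ by at most $\kappa\sqrt\beta$. Since $T=o(\beta)$,

$$e^{\theta\|Y\|^2/2}1_G\le2E_\zeta\big[e^{\sqrt\theta\langle\zeta,Y\rangle};\ \|u_\zeta\|_\infty\le\kappa\sqrt\beta\big]$$

for large $n$. Taking $\tilde E$ and using (16) and (17) proves (11) and the upper half of (12).

For the lower half, the past is ignored. By (14), the vector $x_i=\sup_{[0,T]}|X_i|$ satisfies $x\le x'+s(1+\kappa\eta)Bx$, where $x'_i=\sup_{[0,T]}|(k*M)_i|$. Hence $|x|\le\kappa|x'|$, and (8) gives $\tilde P(G^c)\le e^{-\beta/\kappa}$.

Let $\mathcal Z$ be the set of $\zeta$ with $\|u_\zeta\|+\|u_\zeta\|_\infty\le\kappa\sqrt T$. For $\zeta\in\mathcal Z$, Eq. (7) and the Cauchy–Schwarz inequality give

$$\tilde E\big[e^{\sqrt\theta\langle\zeta,Y\rangle};G^c\big]\le e^{\kappa T-\beta/\kappa}\to0,$$

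whereas the unrestricted expectation is at least one. So (15) is at least $\frac12E_\zeta[e^{\theta'\|\Xi^*\zeta\|^2/2};\mathcal Z]$, with $\theta'=\theta(1-\kappa\eta)$.

Under the Gaussian law with density proportional to $e^{\theta'\|\Xi^*\zeta\|^2/2}$, the noise $\zeta$ is white noise plus an independent function $\zeta'$ of covariance $\theta'\Gamma(I-\theta'\Gamma)^{-1}$. This covariance and $\Gamma$ both have trace $O(T)$, and $\|u_{\zeta'}\|+\|u_{\zeta'}\|_\infty\le\kappa\|\zeta'\|$. Thus $\mathcal Z$ has probability at least $1/2$ if its constant is large enough. Equation (17) now completes the proof of (12). Taking $T=b$ in (12) also shows that $\Psi$ is convex.

Thirdly, we derive limits that no procedure can pass. Put

$$\varphi(s)=\frac{s-1-c\Psi(s)}s, \tag{18}$$

and suppose that $\gamma<\varphi(s)$ for some $s\in(1,s_*)$. Choose $\delta>0$ with $\gamma+\delta<\varphi(s)$, and let $y=n^{1-\gamma-\delta}$. By (11), the expected number of records with $L>y$ is at most

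$$n(\epsilon+y^{-1})P_1(L>y)\le2n^{\gamma+\delta}\big[y^{1-s}n^{c\Psi(s)+o(1)}+P_1(G^c)\big]=n^{s(\gamma+\delta-\varphi(s))+o(1)}+o(1).$$

This tends to zero. The posterior probability that a record is active is $\epsilon L/(1-\epsilon+\epsilon L)$. With high probability it is therefore at most $2n^{-\delta}$ for every record, and location is impossible.

Suppose in addition that $s\le2$, so that $\gamma<1/2$. We use $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$ and separate $L\le1$ from $L>1$. The squared Hellinger distance between the two laws of one record is then bounded by

$$E_0\big(\sqrt{1+\epsilon(L-1)}-1\big)^2\le\epsilon^2+\epsilon E_1\min(\epsilon L,1)\le\epsilon^2+\epsilon^sE_0[L^s;G]+\epsilon P_1(G^c)=o(1/n).$$

The total variation distance between the laws of all $n$ records tends to zero, and detection is impossible.

Next we construct procedures that reach these limits. Call $(q,p)$ *attainable* if there are events $A$, determined by one record, with $P_0(A)\le n^{-q+o(1)}$ and $P_1(A)\ge n^{-p-o(1)}$. The attainable pairs form a closed set, by a diagonal argument.

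Flag each record in which $A$ occurs. On average this flags at least $n^{\gamma-p-o(1)}$ active records and at most $n^{1-q+o(1)}$ others. If $q>p$, Chebyshev's inequality for these binomial counts shows that

$$\gamma>p+(1-q)_+\ \text{ permits location},\qquad \gamma>p+\tfrac12(1-q)_+\ \text{ permits detection}. \tag{19}$$

For location, choose a flagged record at random. For detection, count the flags.

A first family of attainable pairs is

$$q(s)=c\,[s\Psi'(s)-\Psi(s)],\qquad p(s)=q(s)-c\Psi'(s),\qquad 1<s<s_*. \tag{20}$$

For $c=0$, take the sure event. For $c>0$, consider the law proportional to $(L^\circ)^s1_{G^\circ}P_0$. Chernoff's inequality and (12), applied at exponents close to $s$, show that $b^{-1}\log L^\circ\to c\Psi'(s)$ in probability under this law. Let $A$ be the part of $G^\circ$ on which this difference is within a sufficiently slowly vanishing tolerance. Then $P_0(A)=n^{-q(s)+o(1)}$ and $P^\circ(A)=n^{-p(s)+o(1)}$.

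It remains to replace $P^\circ$ by $P_1$. We have $\lambda_i-\lambda_i^\circ=\sqrt{\Omega\ell_i}\,R_i$, where $R=k*(1_{t<0}W)$ is determined by the past. By (5), its norm on $[0,T]$ satisfies

$$E_1\|R\|^2\le F\int_0^T\!\!\int_t^\infty\sum_{i,j}k_{ij}(v)^2\,dv\,dt=o(T).$$

Both rates are at least $\Omega\rho_i$, and $\lambda_i^\circ-\lambda_i\le\Omega\ell_i$. Hence $z_i=\lambda_i^\circ/\lambda_i$ is bounded.

Fix $m\ge2$. As in (13), $(L^\circ/L)^m$ is the final value of a nonnegative $P_1$-local martingale started at one, multiplied by

$$\exp\sum_i\int_0^T\lambda_i\big[z_i^m-1-m(z_i-1)\big]dt\le e^{\kappa\|R\|^2}.$$

Hölder's inequality gives $P^\circ(A)\le P_1(A\mid\text{past})^{1-1/m}e^{\kappa\|R\|^2}$. At least half of the pasts have $\|R\|^2\le2E_1\|R\|^2=o(b)$. Since $m$ is arbitrary, $P_1(A)\ge n^{-p(s)-o(1)}$, as required.

Further pairs come from appending a slow burst. We claim that

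$$\big(q(s)+y,\ p(s)+y/F\big)\ \text{ is attainable for every }y\ge0. \tag{21}$$

Similar linear pieces occur in the large deviations of Gaussian quadratic forms [22]. Take the event $A$ constructed above for the interval $[0,(1-\delta)T]$. Let $J$ be the remaining interval, of length $\tau=\delta T$, and put $S=\tau^{-1/2}\langle\mathbf e1_J,W\rangle$. Under $P_0$, the event $S\ge\sqrt{2yb}$ is independent of $A$. By (6), its probability is at most $n^{-y+o(1)}$.

Under $P_1$, write $S=S'+S''$, the centered contributions of the clusters started before $J$ and within $J$. By the Cauchy–Schwarz inequality and dominated convergence,

$${\rm Var}\,S'\le\frac\kappa\tau\sum_jE^{(j)}\Big[|\mathcal C|\sum_{(i,v)\in\mathcal C}\min(v,\tau)\Big]\to0.$$

Hence ${\rm Var}\,S''\to F$. Because $\Omega\tau\gg b$, Eq. (6) gives, for every real $x$,

$$b^{-1}\log E_1e^{x\sqrt b\,S'}\to0,\qquad b^{-1}\log E_1e^{x\sqrt b\,S''}\to Fx^2/2.$$

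The first limit makes $P_1(|S'|>a\sqrt b)$ negligible for every $a>0$. By the Gärtner–Ellis theorem [23], the second gives $P_1(S''\ge x\sqrt b)=n^{-x^2/(2F)+o(1)}$ for $x>0$. Since $S''$ is independent of the pair $(A,S')$,

$$P_1\big(A,\ S\ge\sqrt{2yb}\big)\ge P_1\big(A,\ |S'|\le a\sqrt b\big)\,P_1\big(S''\ge(\sqrt{2y}+a)\sqrt b\big).$$

Letting $a$ and $\delta$ tend to zero proves (21).

We now match the two bounds. The function $q$ is continuous and nondecreasing, and direct calculation gives

$$\varphi'(s)=\frac{1-q(s)}{s^2},\qquad \varphi(s)=p(s)+\Big(1-\frac1s\Big)(1-q(s)). \tag{22}$$

Let $\bar s=s_*$ for location and $\bar s=\min(2,s_*)$ for detection. There are four cases, and in each the pair inserted into (19) has $q>p$.

- If $q(1)\ge1$, let $s\downarrow1$ in (20). Every $\gamma>0=\varphi(1)$ suffices.
- If $q(s)=1$ for some $s\in(1,\bar s)$, every $\gamma>p(s)=\varphi(s)$ suffices.
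- If $q<1$ on $[1,\bar s)$ and $\bar s=s_*$, take $y=1-q(s)$ in (21). Every $\gamma>p(s)+(1-q(s))/F$ suffices. Since $1/F=1-1/s_*$, this bound differs from $\varphi(s)$ by a vanishing amount as $s\uparrow s_*$.
- If $q<1$ on $[1,\bar s)$ and $\bar s=2<s_*$, take $s=2$ and $y\downarrow0$. Every $\gamma>\varphi(2)$ permits detection.

By the first identity in (22), the two thresholds differ exactly when $s_*>2$ and $q(2)<1$. We have proved the following.

**Theorem 1.** *For the model (2) in the regime (4), with $\Psi$ given by (10),*

$$\gamma_{\rm loc}=\sup_{1\le s<s_*}\frac{s-1-c\Psi(s)}s,\qquad \gamma_{\rm det}=\sup_{1\le s<\min(2,s_*)}\frac{s-1-c\Psi(s)}s. \tag{23}$$

*In particular, $\gamma_{\rm loc}=1/F$ and $\gamma_{\rm det}=\min(1/2,1/F)$ when $c=0$. The invisible phase exists, that is, $\gamma_{\rm det}<\gamma_{\rm loc}$, if and only if*

$$F<2\qquad\text{and}\qquad c<c_*:=\frac1{2\Psi'(2)-\Psi(2)}. \tag{24}$$

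For one agent, $F<2$ means $\alpha<\alpha_c$. To see how the phase ends, we estimate $c_*$. Convexity gives $0\le\Psi(2)\le\Psi'(2)$, so $\Psi'(2)\le1/c_*\le2\Psi'(2)$. Put $Q=s(s-1)\alpha^2|\hat f|^2/|1-s\alpha\hat f|^2$. At $s=2$,

$$\partial_sQ=Q\Big[\frac32+2\,{\rm Re}\frac{\alpha\hat f}{1-2\alpha\hat f}\Big],\qquad \frac Q{1-Q}=\frac{2\alpha^2|\hat f|^2}{2|1-\alpha\hat f|^2-1}.$$

Since $2\alpha_c/(1-2\alpha_c)=\sqrt2$, the bracket lies between the positive numbers $\frac32\mp\sqrt2$.

With $x=1-{\rm Re}\,\hat f\in[0,2]$, the last denominator equals

$$2(1-\alpha)^2-1+4\alpha(1-\alpha)x+2\alpha^2|1-\hat f|^2.$$

As $|1-\hat f|^2\le2x$, it is within absolute constant factors of $\alpha_c-\alpha+x$. From $\Psi'(2)=(4\pi)^{-1}\int\partial_sQ/(1-Q)\,d\omega$ we obtain, with absolute constants,

$$\frac1{c_*}\asymp\alpha^2\int_{-\infty}^\infty\frac{|\hat f(\omega)|^2\,d\omega}{\alpha_c-\alpha+1-{\rm Re}\,\hat f(\omega)},\qquad 0<\alpha<\alpha_c. \tag{25}$$

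Away from $\omega=0$ the denominator is bounded below, and $|\hat f|^2$ is integrable. By monotone convergence, $c_*\to0$ as $\alpha\uparrow\alpha_c$ exactly when $\int_{-1}^1d\omega/(1-{\rm Re}\,\hat f)=\infty$. This is the Chung–Fuchs criterion [24] for recurrence of the symmetric random walk with characteristic function ${\rm Re}\,\hat f$. We thus arrive at the following classification.

**Theorem 2.** *For one agent with any kernel $f$ of bounded variation, in the regime (4), the invisible phase exists for some $c\ge0$ if and only if $\alpha<1-1/\sqrt2$. Consider the random walk whose steps have independent fair signs and lengths of density $f$.*

*(i) If the walk is recurrent, then $c_*\to0$ as $\alpha\uparrow\alpha_c$.*

*(ii) If it is transient, then $c_0=\inf_{0<\alpha<\alpha_c}c_*>0$. For every $c<c_0$, the phase occupies exactly the interval $0<\alpha<\alpha_c$.*

For the exponential kernel $f(t)=e^{-t}$, the integral (10) is elementary:

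$$\Psi(s)=\tfrac12\Big[1-s\alpha-\sqrt{1-s\alpha(2-\alpha)}\Big],\qquad c_*=\frac{4z}{(1-z)^2},\quad z=\sqrt{2(1-\alpha)^2-1}.$$

Any kernel with a finite second moment has $1-{\rm Re}\,\hat f\asymp\omega^2$ near zero, so $c_*\asymp(\alpha_c-\alpha)^{1/2}$ near the threshold.

For $f(t)\propto(1+t)^{-d}$ with $1<d<3$, we have instead $1-{\rm Re}\,\hat f\asymp|\omega|^{d-1}$. Equation (25) gives $c_*\asymp(\alpha_c-\alpha)^{(d-2)/(d-1)}$ for $d>2$ and $c_*\asymp1/|\log(\alpha_c-\alpha)|$ for $d=2$. For $d<2$ the transition is discontinuous in the sense of (ii). The position of the transition is therefore the same for all these kernels, but its order is not.

When $c=0$, a histogram with two bins already reaches $\gamma_{\rm loc}$, without knowledge of any parameter. Let $\nu_i'$ and $\nu_i''$ be the counts in the two halves of a record, and put $U=\sum_i(\nu_i'-\nu_i'')^2/(\nu_i'+\nu_i'')$, with $0/0=0$. Under $P_0$, each difference is a sum of fair signs given the total. Hence $E_0e^{\theta U/2}\le(1-\theta)^{-N/2}$ for $0<\theta<1$. For fixed $y>1$, with high probability no Poisson record has $U>2yb$.

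Under $P_1$, Eq. (6) puts the denominators within a factor $1+o(1)$ of their means, outside an event of negligible probability. Apply (6) and the Gärtner–Ellis theorem to the slowly varying function following (5), with $\chi=\pm1$ on the two halves. This gives $P_1(U>2yb)\ge n^{-y/F-o(1)}$. So whenever $\gamma>1/F$, the record with the largest $U$ is active with high probability.

The criterion of [5] was derived at a fixed rate from long bins, and we can treat that setting too. Replace (4) by the assumption that $\Omega$ is fixed and that only the counts in $H$ consecutive bins of width $\Delta$ are kept, where

$$1\le H=o(b),\qquad \Delta/b\to\infty. \tag{26}$$

The burst argument for (21), with $J$ the whole record and $A$ the sure event, needs only $\tau\to\infty$ and $\Omega\tau\gg b$. Thus every pair $(y,y/F)$ is attainable.

For the converse, let $Z\in\mathbb R^{NH}$ collect the values $\Delta^{-1/2}W_i(\text{bin})$. The unit sphere in $\mathbb R^{NH}$ has nets of any fixed precision with $n^{o(1)}$ points. By (5), (6) and Chernoff's inequality, for each fixed $x>0$,

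$$P_0(|Z|^2\ge2xb)\le n^{-x+o(1)},\qquad P_1(|Z|^2\ge2xb)\le n^{-x/F+o(1)}. \tag{27}$$

The event $G=\{|Z|^2\le4Fb\}$ therefore has $P_1(G^c)=o(1/n)$. Uniformly over the values $z$ that $Z$ takes on $G$, Stirling's formula gives

$$P_0(Z=z)\ge(\kappa\Delta)^{-NH/2}e^{-|z|^2/2-o(b)}.$$

Now tilt $P_1$ by $e^{z\cdot Z/F}$. By (5) and (6), the normalizing constant is at most $e^{|z|^2/(2F)+o(b)}$. The tilted clusters still form a Poisson process. Those consisting of a single event add to each count an independent Poisson variable of mean at least $\Delta/\kappa$. No value of $Z$ can then have tilted probability above $(\kappa/\Delta)^{NH/2}$, and so

$$P_1(Z=z)\le(\kappa/\Delta)^{NH/2}e^{-|z|^2/(2F)+o(b)}.$$

Since $\kappa^{NH}=n^{o(1)}$, the likelihood ratio of the histogram satisfies $L\le n^{o(1)}e^{|Z|^2/(2s_*)}$ on $G$. By (27), $E_0[L^s;G]\le n^{o(1)}$ for $1<s<s_*$. This bound and $P_1(G^c)=o(1/n)$ are all that the impossibility arguments require, now with $c=0$.

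**Theorem 3.** *For the model (2) at a fixed rate, observed through histograms satisfying (26), $\gamma_{\rm loc}=1/F$ and $\gamma_{\rm det}=\min(1/2,1/F)$. For one agent, the invisible phase exists if and only if $\alpha<1-1/\sqrt2$.*

Finally, we consider what the condition $F<2$ says about networks. In [5], a network is declared bursting when $\max_i\Sigma_{ii}>2$. In [8], it is declared bursting when the Fano factor of the pooled events exceeds $2$. Both quantities are Rayleigh quotients of $\Sigma$, along a coordinate vector and along $(\sqrt{\ell_i})_i$ respectively. Each condition therefore implies $F>2$.

Neither condition is necessary. Take equal base rates, join $m$ agents by couplings $\alpha_{ij}=\alpha/m$ with $\alpha>\alpha_c$, and add many isolated agents. Then $F=(1-\alpha)^{-2}>2$. However, $\max_i\Sigma_{ii}=1+(F-1)/m$ and the pooled Fano factor can both be made arbitrarily close to one.

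The bound $F\ge(1-r)^{-2}$ limits what reconnection can achieve. If links are reciprocal, $\boldsymbol\alpha$ is symmetric, and $r$ is at least the mean excitability $\bar\alpha=N^{-1}\sum_{i,j}\alpha_{ij}$, which reconnection preserves. Hence

$$F\ge(1-\bar\alpha)^{-2}. \tag{28}$$

Equality holds when the row sums and the base rates are equal, since then $B=\boldsymbol\alpha$ is symmetric with spectral radius $\bar\alpha$. So no arrangement of reciprocal links has an invisible phase if $\bar\alpha\ge\alpha_c$. If $\bar\alpha<\alpha_c$, every regular arrangement with equal base rates has one for small $c$. A bound near $0.3$ for undirected networks was observed numerically in [8] for the pooled criterion.

In summary, $1-1/\sqrt2$ is the excitability from which finding a rare self-exciting record requires the same exponent as detecting that such records exist. This holds over all procedures, for event times at high rates and for coarse histograms at fixed rates.

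Some restriction on rate or resolution is necessary. Suppose that one agent is observed through its event times, that $\Omega=o(\log n)$, and that $f$ is bounded below by a positive constant on an interval $(0,t_0]$ inside the record. With probability bounded below, an immigrant arrives in $[0,t_0/2]$, and its descendants then dominate a Yule process. The count in $[0,t_0]$ thus exceeds $a\log n$ with probability at least $n^{-\kappa a}$, while the corresponding Poisson probability is negligible. Since $a>0$ is arbitrary, Eq. (19) gives $\gamma_{\rm det}=\gamma_{\rm loc}=0$ for every $\alpha>0$. We have not determined the thresholds in the intermediate regime, where the rate is proportional to $\log n$.
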